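# LOCAL FEEDBACK, PUBLIC BITS: THE EXACT BROADCAST RATE FOR INTERACTION-MEDIATED NONSTATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an external condition strengthens the coupling between agents, their reactions to one another can become unstable. Agents that hear their peers' actions exactly can cancel the coupling. We determine how much they actually need to hear. In the linear interaction model with Gaussian noise, we give a spectral formula for the least broadcast rate per agent that keeps the mean-square deviation bounded independently of fleet size. This rate suffices for every symmetric coupling operator, even when the condition is unknown and drifts slowly. It is necessary on grids of every dimension and for almost every operator with a prescribed spectrum. The lower bound covers all measurable policies, including those that know the operator and signal through the medium. On a grid the rate is a Mahler measure, and silence fails at the inverse logarithmic capacity of the spectrum. For Gaussian coupling we also find the exact large-fleet optimal cost under every broadcast delay, and show that a linear policy attains it.

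## 1 INTRODUCTION

Inverters on a feeder disturb one another, and the strength of that disturbance changes with the weather. Anonymous (2026) call this *interaction-mediated nonstationarity* and propose PACT, which predicts the disturbance from the peers' broadcast actions. In a linear model they prove that exact compensation with trust $g$ multiplies the instability threshold by $1/(1-g)$ (their Proposition C.12). They also prove that a first-order observer of the agent's own residual lowers the threshold (their Proposition D.4).

The first result uses a real number from every agent at every step. The second excludes one family of silent controllers. This leaves open whether broadcasts are necessary at all, and how many bits are needed if they are.

**Three kinds of information.** Let $x_i(t)$ be the deviation of agent $i$'s executed action, $u_i(t)$ its correction and $y_i(t)$ the residual it then measures:

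$$y(t)=\theta_t\,G\,x(t-1)+w(t),\qquad x(t)=u(t)+y(t). \tag{1}$$

Here $G$ is the coupling operator, $\theta_t$ the drifting gain and $w$ the noise. A *blind* fleet uses $u=0$. A *silent* fleet lets each agent use its own history. A *broadcasting* fleet also shares public messages.

**Why existing theory does not give the answer.** Every fixed fleet can be stabilised silently. If the agents apply $u_i(t)=-\theta_tz_tx_i(t-1)$ while $z_t$ runs through the eigenvalues of $G$, the Cayley–Hamilton theorem removes each disturbance in $n$ steps. The deviations in between can be exponentially large in $n$. The meaningful requirement is therefore a cost per agent that does not grow with $n$. Lower bounds for that requirement must account for signalling, because every action reaches the peers through $G$ and can carry an arbitrary nonlinear code.

**Our approach.** Let $\mu$ be the limiting eigenvalue distribution of $G$, and let $\bar\theta$ be the geometric mean of the gain. We show that the critical rate is $\mathcal R_\mu(\bar\theta)$, where

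$$\boxed{\ \mathcal R_\mu(\theta)=\inf_{H\ge1}\ \inf_{\substack{P\text{ real, monic}\\ \deg P=H}}\ \frac1H\int\log^+\big|\theta^HP(\lambda)\big|\,d\mu(\lambda)\ } \tag{2}$$

and $\log^+=\max(\log,0)$. Local feedback applies the polynomial $P$ at no communication cost, and broadcasts pay for the expansion that remains. The main work is to prove that no other policy does better.

**Contributions.**

1. **An exact data-rate theorem.** Every rate above (2) suffices (Theorem 4.1). No smaller rate suffices on grids or for generic operators (Theorem 5.1).
2. **Adaptation at the same rate.** A slowly drifting gain need not be known, and no excitation assumption is required (Theorem 4.2).
3. **The limit of silence.** We evaluate (2) in closed form and locate the threshold for all silent policies (Proposition 5.2 and Corollary 5.3).
4. **The exact cost of delay.** For Gaussian coupling we solve the delayed-sharing control problem in the large-fleet limit, for every delay (Theorem 5.4).

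## 2 RELATED WORK

**Data rates.** When all feedback crosses a digital channel, stabilisation requires the sum of $\log^+|\lambda|$ over the open-loop eigenvalues (Tatikonda & Mitter, 2004; Nair & Evans, 2004). This is the term $P(\lambda)=\lambda$ in (2). Later work treats several stations (Nair et al., 2004; Kawan & Delvenne, 2014) and rate–cost trade-offs (Kostina & Hassibi, 2019; Atay et al., 2026). These results concern a fixed plant. We borrow their use of entropy-coded lattice quantisation.

**Decentralised control.** Fixed modes govern silent linear time-invariant stabilisation (Wang & Davison, 1973), and Park & Sahai (2013) interpret this as communication through the plant. Nonlinear signalling can beat every linear policy (Witsenhausen, 1968). Linear policies are optimal under one-step delayed sharing (Kurtaran & Sivan, 1974). For longer delays there are structural results (Nayyar et al., 2011), but no general explicit solution (Nguyen & Malikopoulos, 2026). Bamieh et al. (2012) establish size-dependent limits for structured linear feedback.

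**Polynomial iterations.** Periodic gains implement polynomial graph filters (Yi et al., 2018), and the link between such filters and potential theory is classical (Driscoll et al., 1998). The optimal rule in Theorem 5.4 is the Onsager correction of approximate message passing (Bayati & Montanari, 2011). Celentano et al. (2020) prove optimality of message passing among first-order estimators whose update functions are regular and chosen independently of the matrix. Our policies need satisfy neither restriction.

**Lower-bound techniques.** We adapt the reduction of adaptive matrix–vector algorithms to block Krylov spaces (Chewi et al., 2023; Dereziński et al., 2026). To remove a policy's knowledge of $G$, we use repeated independent trials, as in multi-instance arguments against advice (Impagliazzo & Kabanets, 2010; Chung et al., 2020). Lemma A.5 makes these tools applicable to arbitrary local policies.

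## 3 PROBLEM SETTING

For each $n$, let $G=G_n$ be a real symmetric $n\times n$ matrix with $\|G_n\|\le\Lambda$. Assume that its empirical eigenvalue distribution $\mu_n$ converges weakly to $\mu$. The gain $\theta_t>0$ has period $p$ and geometric mean $\bar\theta$. The fleet follows (1) from $x(0)=0$, with independent noises $w(t)\sim N(0,I_n)$.

This is the linear feedback model of Anonymous (2026), symmetrised by a change of each agent's units and with noise added. In their notation $\theta_t=\sigma kA(t)$, so $\bar\theta$ is proportional to the severity $\sigma$. PACT with exact estimates is $u(t)=-g\theta_tGx(t-1)$.

**Definition 3.1 (Policies, cost and rate).** After step $t$, the agents take turns appending prefix-free codewords to a public binary message $m(t)$, which may be empty. Each codeword, and each action $u_i(t)$, is a Borel function of a shared random seed, the public record so far, and the residuals that agent has already measured. These functions may depend on $G$ and on the gain sequence. With $|m|$ the length in nats (one bit is $\log2$ nats), the cost and rate are

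$$J=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\mathbb E\|x(t)\|^2,\qquad \mathrm{rate}=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\mathbb E|m(t)|.$$

The *critical rate* $R^\star$ is the infimum of those $R$ for which there are a constant $C$ and, for all large $n$, a policy with $J\le C$ and rate at most $R$.

Our lower bounds allow more. In a *$\nu$-assisted policy*, $m(t)$ is any Borel function of the seed and the whole history $y(1),\dots,y(t)$. Agent $i$ also reads, at no charge, the past residuals of a fixed set $\mathcal N_i\ni i$ of at most $\nu$ agents. These sets may be chosen with knowledge of $G$.

An agent that knows the gain can cancel or restore its own term $\theta_tG_{ii}x_i(t-1)$. Hence $R^\star$ does not depend on the diagonal of $G$, and each instance below can be given zero diagonal, so that a lone agent feels no drift.

### 3.1 Three Instances

**Grids.** Agents occupy $\{1,\dots,L\}^d$, with $n=L^d$, and $G$ is the nearest-neighbour adjacency matrix. The case $d=1$ is a line.

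**Generic layouts.** Here $G_n=O_n^\top G_{0,n}O_n$. The matrices $G_{0,n}$ are any deterministic sequence satisfying the assumptions above, and the $O_n$ are independent Haar orthogonal matrices. Policies are chosen after $G_n$ is revealed.

**Gaussian layouts.** The entries on and above the diagonal are independent centred Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it, drawn independently for each $n$. Conditionally on the eigenvalues, this is a generic layout. Almost surely $\|G_n\|\to2$ and $\mu$ is the semicircle law on $[-2,2]$.

## 4 LOCAL FILTERING WITH OCCASIONAL BROADCASTS

**Filtering.** Divide time into blocks of length $H$, a multiple of $p$. Fix real numbers $z_1=0,z_2,\dots,z_H$. At the start $s$ of a block, everyone knows a rounding $q$ of $x(s)$. The agents apply

$$u(s+1)=-\theta_{s+1}Gq,\qquad u_i(s+k)=-\theta_{s+k}z_k\,x_i(s+k-1)\quad(2\le k\le H). \tag{3}$$

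Then

$$x(s+H)=Q(G)\,(x(s)-q)+\xi,\qquad Q(\lambda)=\bar\theta^H\prod_{k=1}^H(\lambda-z_k), \tag{4}$$

where $\xi$ collects the noise of the block.

**Broadcasting.** At the end of the block each agent rounds and announces its own coordinate. By (4), the rounded vector lies near a known ellipsoid. Coding each coordinate conditionally on the earlier ones costs about the logarithm of that ellipsoid's volume.

**Theorem 4.1 (Sufficiency).** For every sequence $G_n$ as in Section 3, $R^\star\le\mathcal R_\mu(\bar\theta)$.

**Online identification.** If the gain is unknown, the fleet starts each block with a small public probe. About $\sqrt n$ agents report their response, which has vanishing cost per agent. The rounding step then follows the estimated gain.

**Theorem 4.2 (Unknown driver).** Suppose $\mu$ is not the point mass at zero. Fix $0<a\le b$, $\theta_0>0$ and $R>\mathcal R_\mu(\theta_0)$. There are $\delta>0$ and, for all large $n$, a single policy with the following property. For every periodic gain satisfying

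$$a\le\theta_t\le b,\qquad\bar\theta\le\theta_0,\qquad|\theta_{t+1}-\theta_t|\le\delta,$$

its rate is at most $R$ and its cost is bounded independently of $n$. Neither the policy nor $\delta$ depends on the gain sequence or its period.

## 5 LIMITS FOR EVERY POLICY

### 5.1 The critical rate

**Theorem 5.1 (Necessity).** Let $0\le R<\mathcal R_\mu(\bar\theta)$ and $C_0<\infty$.

**(i) Grids.** For all large $n$, no $1$-assisted policy has rate at most $R$ and cost at most $C_0$.

**(ii) Generic layouts.** Almost surely, the same holds for $\nu$-assisted policies, for every fixed $\nu$.

In both cases, $R^\star=\mathcal R_\mu(\bar\theta)$.

Thus (2) is the exact worst-case rate for a given spectrum, and almost every operator is a worst case. For generic layouts, neither an omniscient sender nor free access to a bounded number of peers reduces it.

**Proposition 5.2 (Closed form).** If $\mu$ is the law of $2\operatorname{Re}Z$ for a bounded, rotationally invariant complex random variable $Z$, then $\mathcal R_\mu(\theta)=\mathbb E\log^+|\theta Z|$.

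For grids, $Z$ is a sum of $d$ independent uniform points on the unit circle. For Gaussian layouts, $Z$ is uniform on the unit disc. Jensen's formula and a one-dimensional integral give the rates in Table 1. There $\mathrm m(F)$ is the logarithmic Mahler measure, the mean of $\log|F|$ over the unit torus.

Table 1: Thresholds for $\bar\theta$, and critical rates in nats per agent per step.

| Layout | Blind threshold | Silent threshold | Critical rate |
|---|---|---|---|
| Line | $1/2$ | $1$ | $\log^+\bar\theta$ |
| Grid in dimension $d$ | $1/(2d)$ | $1/d$ | $\mathrm m\big(1+\bar\theta(z_1+\dots+z_d)\big)$ |
| Gaussian | $1/2$ | $1$ | $\log\bar\theta-\frac12+\frac1{2\bar\theta^2}$ if $\bar\theta\ge1$, otherwise $0$ |

On a line, local feedback doubles the tolerable severity, and each broadcast bit per agent per step doubles it again.

### 5.2 Silence and delay

**Corollary 5.3 (The silent threshold).** Suppose $E=\operatorname{supp}\mu$ is a finite union of nondegenerate intervals, $\mu$ has a density positive almost everywhere on $E$, and $\max_j\operatorname{dist}(\lambda_j(G_n),E)\to0$. Write $\operatorname{cap}$ for logarithmic capacity.

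**(i)** If $\bar\theta\operatorname{cap}(E)<1$, a silent linear policy has cost bounded independently of $n$.

**(ii)** If $\bar\theta\operatorname{cap}(E)>1$, then $\mathcal R_\mu(\bar\theta)>0$. On the layouts of Theorem 5.1, bounded cost then requires $\Omega(n)$ public bits per step.

Under *sharing with delay $D\in\{1,2,\dots,\infty\}$*, agent $i$ chooses $u_i(t)$ from the seed, its own past and the complete vectors $y(1),\dots,y(t-D)$. There are no other messages. Delay $1$ is PACT's information, and delay $\infty$ is silence.

**Theorem 5.4 (Exact cost of delay).** For Gaussian layouts, almost surely, the optimal cost over all measurable policies with delay $D$ satisfies

$$\lim_{n\to\infty}\inf J=V_D:=\frac1p\sum_{t=1}^p\sum_{k=0}^{D-1}(\theta_t\theta_{t-1}\cdots\theta_{t-k+1})^2 .$$

The gain is extended periodically, and an empty product is one. Whenever $V_D<\infty$, linear policies attain the limit. For $D=\infty$ and $\bar\theta<1$, it is attained by

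$$u_i(t)=-\theta_t\theta_{t-1}\,x_i(t-2). \tag{5}$$

For a constant gain $\theta<1$, the optimal silent cost is therefore $1/(1-\theta^2)$. Rule (5) uses no entry of $G$, so knowing the realised layout has no asymptotic value to a silent fleet.

## 6 LIMITATIONS AND FUTURE WORK

The results concern the linear model without saturation, as $n\to\infty$. The rate is a time average, and our schemes send in bursts. Their cost bounds grow with the block length and can be large near the critical rate. Theorem 4.2 does not give the largest admissible drift.

The converse cannot hold for every operator, since a diagonal operator needs no messages whatever its spectrum. For general radial feeders we obtain only the upper bound. That bound does settle nonnegative operators whose largest entry tends to zero: then $\operatorname{tr}G^2/n\le\Lambda\max_{ij}G_{ij}\to0$, so $R^\star=0$ at every severity.

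## 7 CONCLUSION

On grids and generic layouts, the broadcast rate needed to withstand a drifting coupling is determined by the spectrum and the mean gain. Polynomial feedback with occasional coded broadcasts attains this rate, and nonlinear signalling cannot reduce it.

## REFERENCES

Anonymous. Stationary alone, drifting together: Adapting to interaction-mediated nonstationarity in multi-agent reinforcement learning. Submission to ICLR 2027, 2026.

E. U. Atay, V. Chandrasekaran, and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

B. Bamieh, M. Jovanović, P. Mitra, and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control*, 2012.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Information Theory*, 2011.

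M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

T. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

C. Kawan and J.-C. Delvenne. Network entropy and data rates required for networked control. arXiv:1409.6037, 2014.

V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. *IEEE Trans. Automatic Control*, 2019.

B.-Z. Kurtaran and R. Sivan. Linear-quadratic-Gaussian control with one-step-delay sharing pattern. *IEEE Trans. Automatic Control*, 1974.

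G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control and Optimization*, 2004.

G. Nair, R. Evans, and P. Caines. Stabilising decentralised linear systems under data rate constraints. *CDC*, 2004.

A. Nayyar, A. Mahajan, and D. Teneketzis. Optimal control strategies in delayed sharing information structures. *IEEE Trans. Automatic Control*, 2011.

H. Nguyen and A. Malikopoulos. Policy improvement from private information for decentralized LQG teams. arXiv:2610.15289, 2026.

S. Y. Park and A. Sahai. Network coding meets decentralized control. arXiv:1308.5045, 2013.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Information Theory*, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 2004.

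S.-H. Wang and E. Davison. On the stabilization of decentralized control systems. *IEEE Trans. Automatic Control*, 1973.

H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

J.-W. Yi, L. Chai, and J. Zhang. Average consensus by graph filtering: New approach, explicit convergence rate and optimal design. arXiv:1808.01418, 2018.

## A PROOFS

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants denoted by $K$ are independent of $n$ and may change between lines.

### A.1 The rate function

Projecting a complex root onto $[-\Lambda,\Lambda]$ does not increase its distance from any point of that interval. The infimum in (2) may therefore be restricted to polynomials with all roots in $[-\Lambda,\Lambda]$. Also, $\mathcal R_\mu$ is nondecreasing and $1$-Lipschitz in $\log\theta$, because each term of the infimum is.

**Lemma A.1 (Long filters).** If $R>\mathcal R_\mu(\theta)$, then for every large $H$ there are $z_1,\dots,z_H\in[-\Lambda,\Lambda]$, with $z_1=z_2=z_3=0$, such that $Q=\theta^H\prod_k(\lambda-z_k)$ satisfies $\int\log^+|Q|\,d\mu+7\le HR$.

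*Proof.* Choose a polynomial of degree $H_0$ whose value in (2) is some $R_0<R$. Repeat its roots $\lfloor(H-3)/H_0\rfloor$ times and fill the remaining places with zeros. Since $\log^+(ab)\le\log^+a+\log^+b$, the integral is at most $HR_0+(H_0+2)\log^+(\theta\Lambda)$. □

*Proof of Proposition 5.2.* Let $\psi$ be uniform on $[0,2\pi)$. For $v\in\mathbb C$, write $v=\alpha+\alpha^{-1}$ with $|\alpha|\ge1$. The factorisation $v-2\cos\psi=\alpha(1-e^{\mathrm i\psi}/\alpha)(1-e^{-\mathrm i\psi}/\alpha)$ gives

$$g(v):=\mathbb E\log|v-2\cos\psi|=\log|\alpha|\ge0,$$

with equality on $[-2,2]$. Given $\rho=|Z|>0$, the variable $\lambda=2\operatorname{Re}Z$ has the law of $2\rho\cos\psi$. Hence $\mathbb E[\log|\lambda-z|\mid\rho]=\log\rho+g(z/\rho)\ge\log\rho$ for every $z$. Summing over the roots of a monic $P$ gives

$$\mathbb E\big[\log^+|\theta^HP(\lambda)|\;\big|\;\rho\big]\ge H\log^+(\theta\rho).$$

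This also holds when $\rho=0$, and it proves the lower bound.

For the upper bound take the Chebyshev polynomial $Q(\lambda)=\alpha^H+\alpha^{-H}$, where $\alpha+\alpha^{-1}=\theta\lambda$. Its leading coefficient is $\theta^H$, and $\log^+|Q|\le\log2+Hg(\theta\lambda)$. The conditional mean of $g(\theta\lambda)$ is zero if $\theta\rho\le1$. If $\theta\rho>1$, it equals $\mathbb E\log|2\theta\rho\cos\psi-2\cos\psi'|=\log(\theta\rho)$, where $\psi'$ is an independent copy and we integrate over $\psi$ first. Let $H\to\infty$. □

*Proof of Corollary 5.3.* We use two classical facts (see Ransford, 1995). There are monic polynomials $P_H$ of degree $H$, with roots in $E$, such that $\sup_E|P_H|^{1/H}\to\operatorname{cap}(E)$. The equilibrium measure $\omega$ of $E$ satisfies $\int\log|\lambda-z|\,d\omega\ge\log\operatorname{cap}(E)$ for all $z$. For a finite union of intervals $\omega$ has a density, so $\omega\ll\mu$.

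(i) Choose a multiple $H$ of $p$ with $\bar\theta^H\sup_E|P_H|<1$. Apply $u_i(t)=-\theta_tz_tx_i(t-1)$, cycling through the roots of $P_H$. For large $n$, the block map $\bar\theta^HP_H(G_n)$ is a contraction, uniformly in $n$.

(ii) Let $F=\{d\omega/d\mu\le M\}$. For monic $P$ of degree $H$ with roots in $[-\Lambda,\Lambda]$,

$$M\int\log^+|\bar\theta^HP|\,d\mu\ge\int_F\log^+|\bar\theta^HP|\,d\omega\ge H\Big[\log(\bar\theta\operatorname{cap}E)-\omega(F^c)\log^+(2\Lambda\bar\theta)\Big].$$

The bracket is positive for large $M$. The last assertion follows from Theorem 5.1. □

### A.2 Sufficiency

**Lemma A.2 (Distributed coding).** Let $\Sigma=I+Q(G)^2$. If agent $i$ holds an integer $v_i$, the fleet can announce $v$ using at most

$$n\int\log^+|Q|\,d\mu_n+\tfrac12v^\top\Sigma^{-1}v+\tfrac52n\quad\text{nats}.$$

*Proof.* Let $\varpi(v)$ be the $N(0,\Sigma)$ probability of the unit cube centred at $v$. Jensen's inequality over that cube gives

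$$-\log\varpi(v)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac12v^\top\Sigma^{-1}v+n/24.$$

Agent $i$ uses a Shannon code for $\varpi(v_i\mid v_1,\dots,v_{i-1})$. The total length is at most $-\log\varpi(v)+n\log2$. Finally, $\frac12\log(1+Q^2)\le\log^+|Q|+\frac12\log2$, and the constants sum to less than $5/2$. □

*Proof of Theorem 4.1.* Given $R>\mathcal R_\mu(\bar\theta)$, take $Q$ from Lemma A.1 with $H$ a multiple of $p$, and use (3). Choose $\Delta$, independent of $n$, with $\|\xi\|_{L^2}\le\Delta\sqrt n$. Round to $\Delta\mathbb Z^n$ at the end of each block. By (4), the new rounding $q'$ satisfies

$$q'/\Delta=Q(G)e+e'+\xi/\Delta,\qquad\|e\|,\|e'\|\le\sqrt n/2.$$

Both $\Sigma^{-1/2}$ and $\Sigma^{-1/2}Q(G)$ are contractions, so $\|\Sigma^{-1/2}q'/\Delta\|_{L^2}\le2\sqrt n$. By Lemmas A.1 and A.2, the expected length per block is at most $nHR$ for large $n$. Every state in the block is a bounded linear function of $x(s)-q$ and the block's noise. Hence $\mathbb E\|x(t)\|^2\le Kn$. □

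*Proof of Theorem 4.2.* Choose $\theta_*>\theta_0$ with $\mathcal R_\mu(\theta_*)<R$. Take $H$ and $Q$ from Lemma A.1 at $\theta_*$, and put $M=\sup_{[-\Lambda,\Lambda]}|Q|$. In this proof, constants $K$ are also independent of $\delta$ and of the gain sequence.

At the start $s$ of a block, $q$ and $\Delta\ge\Delta_0\ge1$ are public, and $\|x(s)-q\|_\infty\le\Delta/2$. Initially $q=0$ and $\Delta=\Delta_0$. Put $\rho=\Delta+\|q\|/\sqrt n$, and let $\mathbb E_s$ condition on everything used up to time $s$.

*Estimation.* Draw a fresh public vector $\zeta$ of independent uniform signs. Apply $u(s+1)=\delta\rho\zeta$ and $u(s+2)=0$. Then

$$y(s+2)=\theta_{s+2}\delta\rho\,G\zeta+v,$$

where $v$ is conditionally independent of $\zeta$ and $\mathbb E_s\|v\|^2\le K\rho^2n$. Agent $i$ computes $Y_i=y_i(s+2)(G\zeta)_i/(\delta\rho)$.

The average of the $Y_i$ has conditional mean $\theta_{s+2}\operatorname{tr}G^2/n$. Its conditional variance is $O_\delta(1/n)$, because $\operatorname{Var}\|G\zeta\|^2\le2\Lambda^4n$ and $\mathbb E_s(v^\top G\zeta)^2\le\Lambda^2\mathbb E_s\|v\|^2$. Also $n^{-1}\sum_i\mathbb E_sY_i^2=O_\delta(1)$, because $\mathbb E(G\zeta)_i^4\le3\Lambda^4$.

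Sample $\lceil\sqrt n\rceil$ agents uniformly with replacement. Each announces an independent unbiased integer rounding of its $Y_i$, in signed unary. This costs $O_\delta(\sqrt n)$ expected bits. Divide the sample mean by $\operatorname{tr}G^2/n$, which is bounded away from zero, and clip to $[a,b]$. The result $\hat\theta$ satisfies $\mathbb E_s(\hat\theta-\theta_{s+2})^2=O_\delta(n^{-1/2})$. For large $n$, the error $\eta=\max_{1\le k\le H}|\hat\theta-\theta_{s+k}|$ therefore obeys

$$\mathbb E_s\eta^2\le(H+1)^2\delta^2. \tag{6}$$

*Control.* Apply $u(s+3)=-\hat\theta^3G^3q$, and $u_i(s+k)=-\hat\theta z_kx_i(s+k-1)$ for $4\le k\le H$. The terminal state is linear in $x(s)$, $q$, the probe and the noise, with coefficients polynomial in the gains. Replacing the gains by $\hat\theta$ in the first two contributions gives

$$x(s+H)=(\hat\theta/\theta_*)^HQ(G)(x(s)-q)+\xi+r,\qquad\|r\|\le K(\delta+\eta)\rho\sqrt n.$$

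Here $\|\xi\|^2\le K\sum_{k=1}^H\|w(s+k)\|^2$. Fix $\Delta_0$ so that $\|\xi\|_{L^2}\le\Delta_0\sqrt n$. Set $\Delta'=\max\{\Delta_0,(\hat\theta/\theta_*)^H\Delta\}$, round $x(s+H)$ to $q'\in\Delta'\mathbb Z^n$, and announce $q'/\Delta'$ by Lemma A.2. Then

$$q'/\Delta'=Q(G)e+e'+(\xi+r)/\Delta',\qquad\|e\|,\|e'\|\le\sqrt n/2. \tag{7}$$

*Rate.* Since $\Delta'\ge(a/\theta_*)^H\Delta$, (6) gives $\|r/\Delta'\|_{L^2}\le K_1\delta\sqrt n\,\|\rho/\Delta\|_{L^2}$. Thus

$$\|\rho'/\Delta'\|_{L^2}\le(M+5)/2+K_1\delta\|\rho/\Delta\|_{L^2}.$$

Take $K_1\delta(M+3)\le1/2$. By induction, $\|\rho/\Delta\|_{L^2}\le M+3$ in every block. Then (7) gives $\|\Sigma^{-1/2}q'/\Delta'\|_{L^2}\le\frac52\sqrt n$. The expected length per block is at most $n(\int\log^+|Q|\,d\mu_n+6)+O_\delta(\sqrt n)$, which is at most $nHR$ for large $n$.

*Cost.* By (6), $\mathbb E_s\hat\theta^{2H}\le(1+K_2\delta)\prod_{k=1}^H\theta_{s+k}^2$. Therefore

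$$\mathbb E\Delta'^2\le\Delta_0^2+(1+K_2\delta)\prod_{k=1}^H(\theta_{s+k}/\theta_*)^2\;\mathbb E\Delta^2 .$$

Take $\delta$ so small that $(1+K_2\delta)(\theta_0/\theta_*)^{2H}<1$. The multipliers of any $p$ consecutive blocks then have the same product, which is below one. So $\mathbb E\Delta^2$ is bounded uniformly in time and in $n$.

By (6) and (7), $\|\rho'\|_{L^2}\le(M+3)\|\Delta'\|_{L^2}+K_3\delta\|\rho\|_{L^2}$. With $K_3\delta\le1/2$, this bounds $\|\rho\|_{L^2}$ as well. Finally, $\|x(t)\|_{L^2}\le K\sqrt n\,\|\rho\|_{L^2}$ throughout the block. □

### A.3 Reduction to a finite window

Fix $H$ and $\nu$, and let $\tau_1,\dots,\tau_H$ be consecutive gains. Put $\Gamma_k=\tau_{k+1}\cdots\tau_H$. A *local rule* $f$ consists of sets $\mathcal N_i\ni i$ of size at most $\nu$ and Borel functions $f_{i,k}$, $0\le k\le H$. The function $f_{i,k}$ depends only on the $y_j(l)$ with $j\in\mathcal N_i$ and $l<k$. The rule drives the system

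$$y(0)=w(0),\qquad y(k)=\tau_kGx(k-1)+w(k),\qquad x(k)=y(k)+f_k(y).$$

Write $\mathbb P_f$ for its law with $G$ fixed, and define the event

$$\Omega(C,r)=\Big\{\sum_{k=0}^H\|x(k)\|^2\le C^2n,\quad\sum_{k=0}^H\|w(k)\|^2\le C^2n,\quad\|x(H)\|\le r\sqrt n\Big\}.$$

**Lemma A.3 (Guessing the messages).** Consider a $\nu$-assisted policy and the steps $s,\dots,s+H$. The probability that these steps satisfy $\Omega(C,r)$, while $m(s),\dots,m(s+H-1)$ have total length at most $\ell$, is at most

$$(2\ell+1)^He^{\ell}\sup_f\mathbb P_f(\Omega(C,r)).$$

This remains true if every agent is told the entire history before step $s$.

*Proof.* Condition on the seed and that history. Then $y(s)$ is $w(s)$ plus a constant, which we absorb into $f_0$. For each fixed list of messages, the actions form a local rule in $w(s),y(s+1),\dots$. The true trajectory agrees with that rule's trajectory whenever the list is the one sent. There are at most $(2\ell+1)^H$ choices of message lengths, and at most $e^\ell$ contents for each. □

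**Lemma A.4 (From windows to rates).** The conclusion of Theorem 5.1 follows if, for all positive integers $C,r,H$ with $p\mid H$, and every phase of the gain,

$$\sup_f\mathbb P_f(\Omega(C,r))\le\exp\big(-n[H\mathcal R_\mu(\bar\theta)-\log(r+2)-2]\big)\quad\text{for all large }n. \tag{8}$$

*Proof.* Choose $R<R'<\mathcal R_\mu(\bar\theta)$ and put $\eta=1-R/R'$. Choose $r$, then $H$, then $C$, so that

$$\frac{C_0}{r^2}\le\frac\eta4,\qquad H(\mathcal R_\mu(\bar\theta)-R')\ge\log(r+2)+3,\qquad\frac{(H+1)(C_0+1)}{C^2}\le\frac\eta4.$$

Suppose a policy has cost at most $C_0$ and rate at most $R$. Apply Markov's inequality and average over $s$. In the upper limit, the window's messages exceed $nHR'$ with probability at most $1-\eta$, and $\Omega(C,r)$ fails with probability at most $\eta/2$. Some window therefore satisfies both requirements with probability at least $\eta/4$. Lemma A.3 and (8) bound this probability by $(2nHR'+1)^He^{-n}$, a contradiction for large $n$. □

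We will use the following Gaussian integral. For $w\sim N(0,I)$, any matrix $A$ and any vector $c$, completing the square gives

$$\mathbb E\,e^{-\|Aw+c\|^2/2}=\det(I+A^\top A)^{-1/2}e^{-c^\top(I+AA^\top)^{-1}c/2}\le\det(I+A^\top A)^{-1/2}. \tag{9}$$

### A.4 Grids

*Proof of Theorem 5.1(i).* Call the sum of a site's coordinates its *level*. Write $G=B+B^\top$, where $B$ moves from each level to the next higher one. Fix a local rule with $\nu=1$, and condition on $w(1),\dots,w(H)$.

We claim that, at a site $i$ of level $l$, each of $x_i(k)$ and $y_i(k)$ equals

$$\tau_1\cdots\tau_k\,(B^kw(0))_i+\big(\text{a function of }w(0)\text{ on levels above }l-k\big).$$

This follows by induction on $k$. The action $f_{i,k}$ uses only $y_i(0),\dots,y_i(k-1)$, which involve levels at least $l-k+1$. The term $(B^\top x(k-1))_i$ involves levels at least $l-k+2$. Only $(Bx(k-1))_i$ reaches level $l-k$.

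Put $A=\bar\theta^HB^H$. The part of $x(H)$ on level $l+H$ is thus $A_lw_l(0)$ plus a function of higher levels, where $A_l$ is the corresponding block of $A$. Discard the lowest $H$ levels of $x(H)$. Integrate out $w(0)$ one level at a time, starting from the lowest, and use (9) each time. Since $A^\top A$ is block diagonal,

$$\mathbb P_f(\|x(H)\|\le r\sqrt n)\le e^{n/2}\,\mathbb E\,e^{-\|x(H)\|^2/(2r^2)}\le e^{n/2}\det(I+r^{-2}A^\top A)^{-1/2}.$$

The right side is at most $\exp\big(n/2+n\log r-\sum_j\log^+s_j(A)\big)$, where the $s_j$ are singular values.

The matrices $G$ and $B^H$ have bounded norms and differ from their versions on the torus by rank $o(n)$. On the torus, $B$ is normal with eigenvalues $e^{\mathrm i\phi_1}+\dots+e^{\mathrm i\phi_d}$. Let $Z$ be this sum with independent uniform angles. Then $\mu$ is the law of $2\operatorname{Re}Z$, and

$$\frac1n\sum_j\log^+s_j(A)\to H\,\mathbb E\log^+|\bar\theta Z|=H\mathcal R_\mu(\bar\theta)$$

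by Proposition 5.2. This proves (8). □

### A.5 Generic layouts

A dense layout has no levels, and the rule may be tailored to all of $G$. We first show that, over a fixed window, it can be replaced by a rule described in $O(n\log n)$ bits. We then show that each such rule can do unusually well only on a set of operators of probability $e^{-\Omega(n^2)}$.

**Lemma A.5 (Finite description of arbitrary rules).** Fix $H,\nu,C$, the gains and $\varepsilon>0$. There is a family $\mathcal F_n$ of local rules, independent of $G$, with $\log|\mathcal F_n|=O(n\log n)$ and the following property. For every $\|G\|\le\Lambda$, every local rule $f$ and every $r>0$,

$$\mathbb P_f(\Omega(C,r))\le e^{\varepsilon n}\max_{f'\in\mathcal F_n}\mathbb P_{f'}\big(\|x(H)\|\le(r+\varepsilon)\sqrt n\big).$$

*Proof.* Let $m=n(H+1)$ and $Y=(y(0),\dots,y(H))\in\mathbb R^m$. The states $X_f(Y)=Y+f(Y)$ and the noises $W_f(Y)$ are functions of $Y$. By causality, $Y$ has density $p_f(Y)=\varphi(W_f(Y))$, where $\varphi$ is the standard Gaussian density. Regard $\Omega=\Omega(C,r)$ as a set of values of $Y$. On it, $\|Y\|+\|f(Y)\|\le K\sqrt n$.

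*Rounding.* Fix $h\in(0,1)$, and let $\lfloor\cdot\rfloor_h$ round each coordinate down to $h\mathbb Z$. Averaging over lattice shifts shows that some $a\in[0,h)^m$ satisfies

$$\mathbb P_f(\Omega)\le h^m\sum_{q\in h\mathbb Z^m}(\mathbf 1_\Omega p_f)(q+a)=\int(\mathbf 1_\Omega p_f)(Y^\circ)\,dY,\qquad Y^\circ:=\lfloor Y\rfloor_h+a.$$

Define $f^\circ(Y)=\lfloor f(Y^\circ)\rfloor_h$. This is a local rule, because $Y\mapsto Y^\circ$ acts coordinatewise. Both $\|Y-Y^\circ\|$ and $\|f^\circ(Y)-f(Y^\circ)\|$ are at most $h\sqrt m$. Hence, with no continuity assumption on $f$,

$$\|X_{f^\circ}(Y)-X_f(Y^\circ)\|+\|W_{f^\circ}(Y)-W_f(Y^\circ)\|\le Kh\sqrt n.$$

On $\Omega^\circ=\{Y:Y^\circ\in\Omega\}$ we have $\|W_f(Y^\circ)\|\le C\sqrt n$, and so $p_f(Y^\circ)\le e^{Khn}p_{f^\circ}(Y)$. For a sufficiently small constant $h$, it follows that

$$\mathbb P_f(\Omega)\le e^{\varepsilon n/2}\,\mathbb P_{f^\circ}(\Omega^\circ), \tag{10}$$

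and that $\|x(H)\|\le(r+\varepsilon)\sqrt n$ on $\Omega^\circ$ under $f^\circ$.

*Large signals.* Let $v_i\in(h\mathbb Z)^{2(H+1)}$ list agent $i$'s rounded residuals and its actions under $f^\circ$. On $\Omega^\circ$, $\sum_i\|v_i\|^2\le Kn$. Call $i$ *exceptional* if $\|v_i\|>M$. The *pattern* of $Y$ is the list $(v_i)_i$ with all nonexceptional entries replaced by zero.

Let $\mathcal E$ be the set of all lattice lists of total squared norm at most $Kn$ whose entries are zero or have norm above $M$. For every $t>0$,

$$|\mathcal E|\le e^{tKn}\Big(1+\sum_{v\in(h\mathbb Z)^{2(H+1)},\ \|v\|>M}e^{-t\|v\|^2}\Big)^n.$$

Choose $t$ small and then $M\in h\mathbb N$ large, so that $|\mathcal E|\le e^{\varepsilon n/2}$.

*Tables.* For $e\in\mathcal E$ define a local rule $f^e$ as follows. Exceptional agents play the actions listed in $e$. Every other agent evaluates $f^\circ_{i,k}$ on modified arguments and clips the result to $[-M,M]$. The argument $y_j(l)$ is replaced by its listed value if $j$ is exceptional, and otherwise by $\lfloor y_j(l)\rfloor_h$ clipped to $[-M,M]$. Since $e$ is a fixed list, this rule is causal.

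On the part of $\Omega^\circ$ with pattern $e$, the rules $f^e$ and $f^\circ$ agree. So do their states and densities. Therefore

$$\mathbb P_{f^\circ}(\Omega^\circ)\le\sum_{e\in\mathcal E}\mathbb P_{f^e}\big(\|x(H)\|\le(r+\varepsilon)\sqrt n\big). \tag{11}$$

Each $f^e$ is specified by $e$, the sets $\mathcal N_i$, and $n(H+1)$ lookup tables. Each table has at most $\nu H$ inputs and one output, all in the finite set $h\mathbb Z\cap[-M,M]$. Let $\mathcal F_n$ contain every rule with such a specification. Then $\log|\mathcal F_n|\le\nu n\log n+O(n)$, and (10) and (11) give the claim. □

Now let $G=O^\top G_0O$. For independent standard Gaussian vectors $w(0),\dots,w(H)$, define

$$\kappa(r,m)=\sup_{\dim U\le m}\mathbb P\Big(\exists\text{ monic }P_k,\ \deg P_k=H-k:\ \operatorname{dist}\Big(\sum_{k=0}^H\Gamma_kP_k(G_0)w(k),\,U\Big)\le r\sqrt n\Big).$$

The subspace $U$ is deterministic, while the real polynomials $P_k$ may depend on the noise.

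**Lemma A.6 (Repeated trials).** Let $f$ be a rule that does not depend on $O$. If $m=2(H+1)^2N<n$, then

$$\mathbb E_O\Big[\mathbb P_f(\|x(H)\|\le r\sqrt n)^N\Big]\le\kappa(r,m)^N.$$

*Proof.* Say that a run succeeds if $\|x(H)\|\le r\sqrt n$. The left side is the probability that $N$ runs, with the same $O$ and independent noises, all succeed. Use a tilde for multiplication by $O$. The vectors $\tilde w(k)$ are independent standard Gaussians, independent of $O$.

Step $k$ of a run can be carried out with two queries to $O$:

1. Compute $u(k)=f_k(y)$ and query $\tilde u(k)=Ou(k)$.
2. Compute $\tilde y(k)=\tau_kG_0\tilde x(k-1)+\tilde w(k)$, with $\tilde y(0)=\tilde w(0)$, and query $y(k)=O^\top\tilde y(k)$.

Then $\tilde x(k)=\tilde y(k)+\tilde u(k)$. Let $V$ be the span of all vectors $u,y$ handled so far, in any run, and let $\tilde V=OV$.

We use the standard conditioning property of Haar measure (see Rangan et al., 2019). Given a transcript of adaptive queries to $O$ and $O^\top$, the restriction of $O$ to $V^\perp$ is a uniformly random isometry onto $\tilde V^\perp$. We may therefore generate the answers sequentially. With $\Pi$ denoting orthogonal projection, the answer to the first query is

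$$O\Pi_Vu(k)+\|\Pi_{V^\perp}u(k)\|\,\frac{\Pi_{\tilde V^\perp}g_k}{\|\Pi_{\tilde V^\perp}g_k\|}\ \in\ \tilde V+\mathbb Rg_k,$$

where $g_k$ is a fresh standard Gaussian vector. The second query uses separate fresh randomness.

Consider one run, and let $\tilde V_0$ be the value of $\tilde V$ at its start. Put

$$\mathcal Z=\tilde V_0+\operatorname{span}(g_0,\dots,g_H),\qquad U_k=\sum_{j=0}^kG_0^j\mathcal Z,\qquad L_k=U_k+\operatorname{span}\{G_0^j\tilde w(l):j+l<k\}.$$

We claim that

$$\tilde x(k),\ \tilde y(k)\ \in\ \sum_{l=0}^k\tau_{l+1}\cdots\tau_k\,G_0^{k-l}\tilde w(l)+L_k. \tag{12}$$

For $\tilde y(k)$, this follows by induction from $G_0L_{k-1}\subseteq L_k$. The action $\tilde u(k)$ lies in $\mathcal Z+\operatorname{span}\{\tilde y(l):l<k\}$, which is contained in $L_k$ by the induction hypothesis. This gives the claim for $\tilde x(k)$.

At $k=H$, (12) says that $\tilde x(H)\in\sum_l\Gamma_lP_l(G_0)\tilde w(l)+U_H$ for some monic $P_l$ of degree $H-l$. Each run adds at most $2(H+1)$ dimensions to $\tilde V$, so $\dim U_H\le m$. Moreover, $U_H$ is determined by the earlier runs and by $g_0,\dots,g_H$, all of which are independent of this run's noises $\tilde w$. Given the earlier runs, this run thus succeeds with probability at most $\kappa(r,m)$. Multiply over the runs. □

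**Proposition A.7 (All rules at once).** Fix $H,\nu,C,r$, $\varepsilon>0$ and $\gamma\in(0,1)$. Almost surely, for all large $n$ and every phase,

$$\sup_f\mathbb P_f(\Omega(C,r))\le e^{2\varepsilon n}\,\kappa(r+\varepsilon,\gamma n).$$

*Proof.* Take $N=\lfloor\gamma n/(2(H+1)^2)\rfloor$ and fix $f'\in\mathcal F_n$. By Lemma A.6 and Markov's inequality,

$$\mathbb P_{f'}\big(\|x(H)\|\le(r+\varepsilon)\sqrt n\big)\le e^{\varepsilon n}\kappa(r+\varepsilon,\gamma n)$$

except on a set of $O$ of probability at most $e^{-\varepsilon nN}$. The union of these sets over $\mathcal F_n$ and the $p$ phases has probability $e^{-\Omega(n^2)}$. Apply Lemma A.5 and the Borel–Cantelli lemma. □

**Lemma A.8 (Small balls).** If $p\mid H$ and $r\ge1$, there is $\gamma\in(0,1)$ such that, for all large $n$,

$$\kappa(r,\gamma n)\le\exp\big(-n[H\mathcal R_\mu(\bar\theta)-\log(r+1)-1]\big).$$

*Proof.* Condition on $w(1),\dots,w(H)$, and add the vectors $G_0^jw(k)$ with $j\le H$ and $k\ge1$ to $U$. For large $n$, its dimension is then at most $2\gamma n$. Let $\Pi$ project onto $U^\perp$, and write $w=w(0)$. The event defining $\kappa$ implies that $\|\Pi\,\bar\theta^HP(G_0)w\|\le r\sqrt n$ for some monic $P$ of degree $H$.

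We first reduce to a bounded set of polynomials. If $P$ has complex roots $z_k$, put

$$Q=\bar\theta^HP\prod_{k:\,|z_k|>3\Lambda}\frac{3\Lambda}{|z_k|}.$$

The scalar product of ratios is at most one, so $\|\Pi Q(G_0)w\|\le r\sqrt n$. On $[-\Lambda,\Lambda]$, each rescaled linear factor has modulus between $2\Lambda$ and $4\Lambda$. Every factor, rescaled or not, thus has modulus between $|\lambda-z_k'|$ and $4\Lambda$, where $z_k'$ is the projection of $z_k$ onto the interval. Hence $Q$ belongs to

$$\mathcal Q=\Big\{Q\text{ real}:\ \deg Q\le H,\ \sup_{[-\Lambda,\Lambda]}|Q|\le M,\ \int\log^+|Q|\,d\mu\ge H\mathcal R_\mu(\bar\theta)\Big\},\qquad M=(4\Lambda\bar\theta)^H.$$

Choose a constant $\beta$ with $\mathbb P(\|w\|>\beta\sqrt n)\le e^{-nH\mathcal R_\mu(\bar\theta)}$. Take a finite $1/\beta$-net of $\mathcal Q$ in the supremum norm, independent of $n$. When $\|w\|\le\beta\sqrt n$, our event implies $\|\Pi Q(G_0)w\|\le(r+1)\sqrt n$ for some $Q$ in the net. By (9), each of these events has probability at most

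$$e^{n/2}\det\big(I+(r+1)^{-2}Q(G_0)\Pi Q(G_0)\big)^{-1/2}.$$

Removing $\Pi$ changes the matrix by rank at most $2\gamma n$, and both matrices have spectrum in $[1,1+M^2]$. By eigenvalue interlacing, the last display is at most

$$\exp\Big(-n\Big[\int\log^+|Q|\,d\mu_n-\log(r+1)-\tfrac12-\gamma\log(1+M^2)\Big]\Big).$$

Take $\gamma\log(1+M^2)\le1/4$. Use $\mu_n\to\mu$ for the finitely many polynomials in the net, and sum the bounds. □

*Proof of Theorem 5.1(ii).* Apply Lemma A.8 at radius $r+\frac12$ and Proposition A.7 with $\varepsilon=\frac12$. They give (8) almost surely, simultaneously for the countably many choices of $H,C,r,\nu$. Lemma A.4 gives the converse, and Theorem 4.1 gives equality. □

### A.6 The cost of delay

Define monic polynomials by $S_{-1}=0$, $S_0=1$ and $S_{k+1}=\lambda S_k-S_{k-1}$. These Chebyshev polynomials are orthonormal for the semicircle law. For $\alpha\ge1$ and $|\lambda|\le\alpha+\alpha^{-1}$, they satisfy $|S_k(\lambda)|\le(k+1)\alpha^k$.

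*Proof of Theorem 5.4. Upper bound.* Set $w(t)=0$ for $t\le0$, and consider the trajectory

$$x(t)=\sum_{k=0}^{D-1}\theta_t\cdots\theta_{t-k+1}\,S_k(G)\,w(t-k).$$

By the recurrence for $S_k$, the expression $x(t)-\theta_tGx(t-1)-w(t)+\theta_t\theta_{t-1}x(t-2)$ involves only noises from times at most $t-D$. Every agent can recover those noises from the shared history. The trajectory is therefore produced by (5) plus a linear function of shared data, and by (5) alone when $D=\infty$. Its cost is

$$\frac1p\sum_{t=1}^p\sum_{k=0}^{D-1}(\theta_t\cdots\theta_{t-k+1})^2\int S_k^2\,d\mu_n.$$

For finite $D$ this tends to $V_D$. If $D=\infty$ and $\bar\theta<1$, choose $1<\alpha<1/\bar\theta$ and use $\|G_n\|\to2$ and dominated convergence. If $D=\infty$ and $\bar\theta\ge1$, then $V_D=\infty$.

*Lower bound.* Condition on the eigenvalues, fix a finite $H\le D-1$, and fix a phase. For a subspace $U$ of dimension at most $\gamma n$, consider the Gram matrix of the vectors

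$$\Pi_{U^\perp}S_j(G_0)w(k)/\sqrt n,\qquad0\le j,k\le H.$$

Its expectation is $I+O(\gamma)+o(1)$, uniformly in $U$. Each entry is a quadratic form in $n(H+1)$ standard Gaussians, with operator norm $O(1/n)$. After diagonalising the form, Bernstein's inequality shows that any fixed deviation from its mean has exponentially small probability.

For any $\eta>0$, we can therefore choose $\gamma,c>0$ so that the Gram matrix is at least $(1-\eta)I$ with probability at least $1-e^{-cn}$, for large $n$. A monic polynomial of degree $H-k$ has coefficient one on $S_{H-k}$. On this event, the squared distance in the definition of $\kappa$ is thus at least $(1-\eta)n\sum_k\Gamma_k^2$.

It follows that $\kappa(r',\gamma n)\le e^{-cn}$ whenever $r'^2<\sum_k\Gamma_k^2$, for suitable $\gamma$ and $c$. For $r<r'$, apply Proposition A.7 with $\varepsilon<\min(r'-r,c/3)$. This gives $\sup_f\mathbb P_f(\Omega(C,r))\to0$ almost surely.

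During steps $s,\dots,s+H$, all shared data predate $s$, because $H<D$. So Lemma A.3 applies with $\ell=0$. For each phase $s$, choose a positive rational $r_s$ with $r_s^2<\sum_k\Gamma_k^2$. Outside $\Omega(C,r_s)$, either $\|x(s+H)\|^2>r_s^2n$ or one of the two bounds involving $C$ fails. Averaging over $s$ and using Markov's inequality, every policy with $J\le V_{H+1}$ satisfies

$$J\ge\frac1p\sum_{s=1}^pr_s^2-\max_sr_s^2\,\Big(\frac{(H+1)(V_{H+1}+1)}{C^2}+o(1)\Big),$$

uniformly over policies. Let $n\to\infty$, then $C\to\infty$ through the integers, and then let each $r_s^2$ increase to its bound. This proves $\liminf_n\inf J\ge V_{H+1}$. Take $H=D-1$ for finite $D$, and let $H\to\infty$ otherwise. □
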